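# Context Variables in Simply-Typed Beluga: Undecidable without Induction, Decidable with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of quantifying over contexts in the core logic of Beluga, as presented by Schwartzentruber and Pientka, when the LF signature is simply typed. The core is undecidable for every schema and every such signature that has an uninhabited type. For a suitable signature and schema, it stays undecidable after we add case analysis on contexts, refutation of empty types, and context induction for Horn statements. Unrestricted induction on contexts makes it decidable, and changing one rule of the focusing calculus gives a complete cut-free system. With the signature and schemas part of the input, provability is then EXPSPACE-complete, and PSPACE-complete if empty types may also be refuted. We also classify induction-free search from libraries of prenex lemmas. For Horn lemmas with one context variable, the complexity depends on how the schemas are ordered by inclusion.

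## 1 Introduction

To reason about a language with binders, we must reason about open terms, and hence about their contexts. The proof assistant Beluga supports this directly: a theorem may quantify over all contexts of a given schema [12]. Much of a mechanization consists of routine cases, so it is valuable to know which statements of this kind a machine can settle.

Schwartzentruber and Pientka [16] give a focusing calculus for the core of Beluga's logic and implement it as a depth-bounded tactic. Their calculus has context quantifiers but no induction, which they propose as a future extension. Some bound on search is unavoidable, because inhabitation in dependently typed LF is already undecidable. That fact says nothing about context variables, however. We therefore remove dependent types, which makes LF search decidable, and ask: *does the rest of the logic become decidable, and does leaving out induction make it easier?*

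In this paper we answer both questions negatively. Context quantification alone makes the core undecidable, and adding induction on contexts restores decidability. We also determine what can be decided without induction when search uses a library of previously proved lemmas. Table 1 lists the results.

| Logic | Statements | Provability |
|---|---|---|
| Core, even with case analysis, refutation and Horn induction | all | undecidable |
| Core with context induction | all | EXPSPACE-complete |
| Core with context induction and refutation | all | PSPACE-complete |
| Core | prenex lemmas and goal | EXPSPACE-complete |
| Core | one-variable Horn lemmas and goal | EXPTIME-complete |
| Core | the same, with schemas in a chain of bounded length | PSPACE-complete |

*Table 1: Overview of results. Signatures are simply typed, and signatures and schemas are part of the input.*

## 2 Beluga over a simply-typed signature

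We start with an example, and then give the logic, its models and its focusing calculus.

### 2.1 Encoding (meta-)theories

Take two LF types and a schema whose contexts contain only declarations of type `a`.

```
LF a : type;   LF b : type;   schema G = a;
collapse : {ψ:G} [ψ ⊢ b] → [x:a ⊢ b]
```

The statement is true, since we may replace every variable of ψ by `x`. The core cannot prove it, because it knows nothing about ψ. Induction on ψ does prove it. Up to order and repetition there are only two contexts of schema `G`, and the statement is immediate for each. We will see that this argument captures all of context induction.

### 2.2 Theoretical foundation

#### 2.2.1 Grammar

We use the non-dependent part of the grammar of [16] and omit proof terms.

| | |
|---|---|
| LF types | A, C ::= a ∣ A → C |
| Schemas | G ::= a finite set of LF types |
| Contexts | Ψ ::= · ∣ ψ ∣ Ψ, A |
| Boxes | B ::= ⌈Ψ ⊢ a⌉ |
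| Types | τ ::= B ∣ τ₁ → τ₂ ∣ Πψ:G. τ |

The signature Σ is the finite set of types of the LF constants. Like local assumptions, they are available to the left rules. Each context variable carries one schema. A context has schema G if its variable, if any, has schema G and all its declarations lie in G. We write τ[Ψ] for substitution for the variable under discussion.

Meta-variables cannot occur in simple types. A quantifier over a meta-variable is therefore interprovable with an implication from a box, and we omit such quantifiers.

A box has *order* 0, and τ₁ → τ₂ has order max(ord τ₁ + 1, ord τ₂). A quantifier-free type of order at most 1 is *Horn*.

Write ⊢ᵢ for derivability in implicational intuitionistic logic, which is PSPACE-complete [18]. Treating context variables as fresh atoms, we associate a formula with each box:

‖⌈ψ, A₁, …, Aₙ ⊢ a⌉‖ = ψ → A₁ → ⋯ → Aₙ → a.

The first antecedent is dropped if the box has no variable. For a set Γ of types, ‖Γ‖ is the set of formulas of its boxes.

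**Lemma 1 (LF search).** *Let the meta-context consist of the unboxed forms of B₁, …, Bₙ. The LF calculus of [16] proves a in Ψ if and only if Σ, ‖B₁‖, …, ‖Bₙ‖ ⊢ᵢ ‖⌈Ψ ⊢ a⌉‖.*

*Proof.* A long normal proof of an atom chooses a hypothesis with that target and proves its antecedents. Choosing from Σ or Ψ is a left focusing phase. Choosing ‖Bᵢ‖ is the rule for meta-variables, and the antecedents are the components of the substitution. An atom ψ is never added by implication introduction and is the target of no compound hypothesis. So a subgoal ψ succeeds exactly when ψ heads Ψ, which is the rule for wk_ψ. ∎

Reordering or repeating declarations thus changes a box, and by induction any type, only up to interprovability. From now on contexts are sets.

#### 2.2.2 Proof systems

The logic **Core** is natural deduction for → and Π, together with the rule

(LF) from B₁, …, Bₙ infer B, provided Σ, ‖B₁‖, …, ‖Bₙ‖ ⊢ᵢ ‖B‖.

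We consider the following axiom schemes. Here G = {A₁, …, Aₖ}, and τ may have further free variables.

- **Split:** τ[·] → (Πψ:G. τ[ψ,A₁]) → ⋯ → (Πψ:G. τ[ψ,Aₖ]) → Πψ:G. τ.
- **Ind:** τ[·] → (Πψ:G. τ → τ[ψ,A₁]) → ⋯ → (Πψ:G. τ → τ[ψ,Aₖ]) → Πψ:G. τ.
- **HornInd:** Ind restricted to Horn τ.
- **Empty:** ⌈S ⊢ a⌉ → τ, where S has no variable and Σ, S ⊬ᵢ a.

Split is case analysis on a context, and Ind is structural recursion on it. Empty refutes a closed contextual type that has no inhabitant.

#### 2.2.3 Models

A *model* consists of:

- a poset of worlds;
- sets Θ_w ⊇ Σ of implicational formulas, possibly over additional atoms, that increase with the world w;
- for each schema G, a family D_G of finite sets of formulas that contains ∅ and is closed under adding members of G.

Variables of schema G range over D_G. Once values are substituted for its variables, a type is forced as follows:

- w ⊩ ⌈S ⊢ a⌉ iff Θ_w, S ⊢ᵢ a;
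- w ⊩ τ₁ → τ₂ iff every w′ ≥ w that forces τ₁ forces τ₂;
- w ⊩ Πψ:G. τ iff w ⊩ τ[d] for all d ∈ D_G.

A model is *standard* if every D_G is the set of subsets of G.

**Lemma 2.** *Core is sound in all models, and Ind is valid in standard models.*

*Proof.* Forcing is monotone, so the rules for → and Π are sound as usual. For (LF), substitute for each atom ψ the conjunction of its value. Finally, the premises of Ind give τ[S] for every S ⊆ G, by induction on |S|. ∎

### 2.3 Focused proof system

We present the computation-level calculus of [16] with each focusing phase merged into one rule. Boxes stay in Γ and count as unboxed.

A *spine* of a type is defined inductively. A box B has the spine ( ; B). If τ′ has the spine (τ₁, …, τₙ; B), then τ₀ → τ′ has the spine (τ₀, τ₁, …, τₙ; B). The spines of Πψ:G. τ are those of its instances τ[Ψ], for Ψ of schema G. The calculus **F** has four rules.

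- (→R) From Γ, τ₁ ⟹ τ₂ infer Γ ⟹ τ₁ → τ₂.
- (ΠR) From Γ ⟹ τ, with ψ not free in Γ, infer Γ ⟹ Πψ:G. τ.
- (level) Infer Γ ⟹ B if Σ, ‖Γ‖ ⊢ᵢ ‖B‖.
- (focus) Let a non-box member of Γ have the spine (τ₁, …, τₙ; B′). From all Γ ⟹ τᵢ and Γ, B′ ⟹ B, infer Γ ⟹ B.

We may assume that spines use only variables free in the conclusion, since any other variable can be replaced by the empty context.

The calculus **F_fin** uses only closed types and closed instances, and replaces ΠR by

- (ΠR_fin) From Γ ⟹ τ[S] for every S ⊆ G, infer Γ ⟹ Πψ:G. τ.

**Theorem 1 (Soundness and completeness).**

*a) Core proves τ from Γ if and only if F derives Γ ⟹ τ.*

*b) F_fin derives every closed type that is valid in all standard models.*

*Proof.* The rules of F are derivable in Core. For the rest we build a canonical model, treating both calculi together. Weakening is admissible in both.

We first show that Γ ⟹ B′ and Γ, B′ ⟹ B imply Γ ⟹ B, by induction on the first derivation. If it ends in focus, apply the induction hypothesis to its last premise and reapply the rule. If it ends in level, then ‖B′‖ follows from Σ, ‖Γ‖. We may then delete the assumption B′ from the second derivation, since only level uses boxes.

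The worlds are the finite sets Γ, ordered by inclusion. Put Θ_Γ = Σ ∪ {‖B‖ : Γ ⟹ B}. For F, let D_G consist of all contexts of schema G, with variables read as atoms. For F_fin, let it consist of the subsets of G. By level and the preceding paragraph, Γ ⊩ B iff Γ ⟹ B.

Call τ *usable* at Γ if, whenever Γ′ ⊇ Γ derives all premises τᵢ of a spine (τ₁, …, τₙ; B) of τ, it also derives B. Members of Γ are usable. We show by induction on the number of connectives that usable types are forced and that forced types are derivable. Boxes are done.

Suppose τ₁ → τ₂ is usable at Γ and Γ′ ⊇ Γ forces τ₁. Then Γ′ derives τ₁, so τ₂ is usable at Γ′ and hence forced. Suppose instead that Γ forces τ₁ → τ₂. The world Γ, τ₁ forces τ₁, so it forces and derives τ₂, and →R applies.

The instances of a usable Πψ:G. τ are usable, hence forced. If Πψ:G. τ is forced, then its instances are derivable. Apply ΠR to the instance at a fresh variable, or ΠR_fin to all instances.

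Thus Γ forces its members and derives everything it forces. This gives b), and with Lemma 2 it gives a). ∎

## 3 Deciding provability

We treat the logic first without context induction and then with it.

### 3.1 Without induction

The idea is that implication between boxes can represent an arbitrary partial order on contexts. We need a routine variant of a classical fact. A poset is *bounded* if it has a least element 0 and a greatest element 1.

**Lemma 3.** *There is an effective family of sentences ∀z̄ ¬∀x̄ ¬∀ȳ θ, with θ quantifier-free over ≤, such that each is either logically valid or false in a bounded poset, and it is undecidable which.*

*Proof.* Satisfiability is undecidable for ∀\*∃\* sentences χ with one binary predicate R and no equality [3]. Write u < v for u ≤ v ∧ ¬(v ≤ u). For a quadruple x = (x₁, x₂, x₃, x₄), let δ(x) be the conjunction of

z₀ < x₁ < z₁, z₀ < x₂ < z₂, z₃ < x₃ < z₅, z₄ < x₄ < z₅, x₁ ≤ x₃, x₂ ≤ x₃, x₂ ≤ x₄.

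Let χ′ say that, for some z₀, …, z₅, there is a quadruple satisfying δ, and χ holds on these quadruples when R(x,y) is read as x₁ ≤ y₄. A model of χ′ yields a model of χ.

Conversely, given a model (M,R) of χ, build a poset with bottom z₀, top z₅ and two layers between them. The lower layer contains z₃, z₄ and elements m₁, m₂ for each m ∈ M. The upper layer contains z₁, z₂ and elements m₃, m₄. The relations between the layers are

m₁ < z₁, m₂ < z₂, z₃ < m₃, z₄ < m₄, m₁ < m₃, m₂ < m₃, m₂ < m₄,

together with m₁ < n₄ when R(m,n). The solutions of δ are exactly the quadruples (m₁, m₂, m₃, m₄), so χ′ holds.

Since χ′ has an ∃\*∀\*∃\* prenex form, ¬χ′ can be written in the required shape. ∎

**Theorem 2 (Undecidability).** *Fix Σ, a schema G and an LF type C with Σ ⊬ᵢ C.*

*a) Every logic between Core and Core + Empty is undecidable.*

*b) If Σ, A ⊬ᵢ C for some A ∈ G, then Split may be added to the upper limit.*

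*c) If C ∈ G, then HornInd may be added to the upper limit, together with Split if b) applies.*

*In each case it suffices to consider closed types Πγ Πz̄. (Πx̄. (Πȳ. θ) → B) → B, with θ quantifier-free and all variables of schema G.*

For example, all parts apply to the signature of untyped λ-terms extended by a type `hyp` without constructors, with G = {tm, hyp} and C = hyp. Some uninhabited type is necessary, since otherwise every type is provable.

*Proof.* Write C = C₁ → ⋯ → Cₙ → c. Put P(ψ) = ⌈ψ, C₁, …, Cₙ ⊢ c⌉ and B = P(γ). Translate first-order formulas built from ≤, ⊥, → and ∀ by

⊥\* = B,  (x ≤ y)\* = ((B → P(x) → P(y)) → B) → B,

letting \* commute with → and send ∀ to Π over G. For a sentence φ of Lemma 3, the type Πγ. φ\* has the stated shape.

If φ is valid, its negative translation is provable in minimal logic [19, §2.3]. Substituting into that proof shows that Core proves Πγ. φ\*.

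Now let φ fail in a bounded poset Q. We construct a model of the upper limit that refutes Πγ. φ\*. Put T₀ = {A} if b) applies, and T₀ = ∅ otherwise. Take a fresh atom e_q for each q ∈ Q. The worlds are a root and, above it, pairwise incomparable leaves p ∈ Q∖{0}. Define

- Θ_root = Σ and Θ_p = Σ ∪ {e_q → C : p ≤ q};
- D_G = {T : T ⊆ G} ∪ {{e_q} ∪ T : q ∈ Q, T₀ ⊆ T ⊆ G}.

Other schemas have their standard domains. For a set T of LF types, consider which LF types follow at a world w.

(∗) The sets Θ_w ∪ T and Σ ∪ T have the same consequences. The set Θ_w ∪ {e_q} ∪ T has the same consequences as Σ ∪ T ∪ {C} if w is a leaf with w ≤ q, and the same as Σ ∪ T otherwise.

To see this, substitute C for every fresh atom, except that in the last case we substitute a tautology for e_q.

*The axioms hold.* Empty follows from the first part of (∗).

In case b), every nonempty d ∈ D_G contains some A′ ∈ G. Then d = d ∪ {A′}, which validates Split.

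In case c), suppose that w forces the premises of HornInd for τ. Then w ⊩ τ[S] for all S ⊆ G. Let d ∈ D_G, and let w′ ≥ w force the antecedents of τ[d]. By (∗), some S ⊆ G has the same consequences at w′ as d. So w′ forces the antecedents of τ[S], hence its conclusion, hence the conclusion of τ[d].

For the other schemas, Split and HornInd hold because the domains are standard.

*The type fails.* Define π : D_G → Q as follows. If Σ, d ∩ G ⊢ᵢ C, put π(d) = 1. Otherwise put π(d) = q if e_q ∈ d, and π(d) = 0 if d has no fresh atom. The map is onto, since π({e_q} ∪ T₀) = q. By (∗), a leaf p forces P(d) iff p ≤ π(d).

Give γ the value {e₁} ∪ T₀. Then B is forced at every leaf and not at the root. It follows that the root forces B → P(d) → P(d′) iff π(d) ≤ π(d′).

Every translated formula ends in B and is therefore forced at the leaves. At the root, implication between translated formulas and negation relative to B thus behave classically. By induction, the root forces a translated formula at d̄ iff the original formula holds in Q at π(d̄). So the root does not force φ\*. ∎

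Derivability in F within a given height is decidable. Hence, under the hypothesis of Theorem 2, no depth bound computable from the goal makes search in F complete.

### 3.2 With induction

Let S₁, …, S_r be the subsets of G, and let **Fin** be the scheme τ[S₁] → ⋯ → τ[S_r] → Πψ:G. τ.

**Lemma 4.** *Over Core, the following are equivalent: Ind; Fin; and Ind for quantifier-free types of order at most 2.*

*Proof.* Fin implies Ind, because the premises of Ind yield every τ[S].

Conversely, assume all the τ[S]. We prove Πψ:G. τ[ψ,T] by downward induction on T ⊆ G, applying Ind to τ[ψ,T]. The base case is the assumption τ[T]. The step for A ∈ T is an identity. The step for A ∉ T follows from the result for T ∪ {A}. Taking T = ∅ gives Fin. This argument uses induction only on types of the same shape as τ.

It remains to derive all of Fin from its quantifier-free instances of order at most 2. Assume all the τ[S], and let φ be a fresh variable. Apply introduction rules to the goal τ[φ] until it becomes a box B under further assumptions. Let B₁, …, B_m be the boxes of τ that contain ψ, and put

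ρ = (B₁[φ] → B₁) → (B₁ → B₁[φ]) → ⋯ → (B_m[φ] → B_m) → (B_m → B_m[φ]) → B.

The Bᵢ contain no other variable. So, under the antecedents of ρ[S], replacement of equivalents turns τ[S] into τ[φ], and the further assumptions then give B. Thus every ρ[S] is provable. Fin for ρ gives ρ[φ], whose antecedents are identities, and B follows. ∎

Together with Theorem 2c), this gives a sharp threshold. Induction of order 1 can leave the logic undecidable, while induction of order 2 is already full induction.

**Theorem 3 (Decidability).**

*a) A closed type is provable in Core + Ind if and only if it is derivable in F_fin.*

*b) With Σ and the schemas part of the input, this problem is EXPSPACE-complete.*

*Proof.* Part a) follows from Lemma 2, Theorem 1b) and Lemma 4.

For an input of size n, every type in an F_fin derivation is a closed instance of a subtype of the goal. There are N ≤ 2^poly(n) such instances. Assumptions only grow along a branch, so a branch without repetitions has at most N(N+1) sequents.

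An alternating machine guesses rules and universally chooses premises. It decides level in alternating time polynomial in N. It therefore runs in exponential time, and alternating exponential time equals EXPSPACE [4]. Hardness follows from Lemma 5 below and Lemma 2. ∎

In particular, search never has to invent an induction invariant. The lower bound needs very little of the logic.

**Lemma 5.** *An EXPSPACE-hard problem can be mapped in polynomial time to a signature Σ, a set Γ of closed types and a closed box B, such that:*

*a) each member of Γ is θ or Πψ:G. θ, for one schema G, with θ quantifier-free of order at most 2;*

*b) on positive instances, Core proves B from Γ;*

*c) on negative instances, some world of a standard model forces Γ but not B.*

*Proof.* Intuitionistic provability is EXPSPACE-complete for function-free (∀,→)-formulas φ whose quantifiers all occur negatively [14]. Regard the free variables of φ as a set K of constants, adding one if there are none.

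*Reduction to ground clauses.* For each subformula occurrence χ, let N_χ be χ itself if χ is atomic. Otherwise let it be a new predicate applied to the free variables of χ. Take the universal closures of the clauses

- N_χ → N_α → N_β, for negative χ = α → β;
- N_χ → N_β, for χ = ∀y β;
- (N_α → N_β) → N_χ, for positive χ = α → β.

By induction, the clauses prove χ → N_χ for positive χ and N_χ → χ for negative χ. They become provable when each N_χ is replaced by χ. So φ is provable iff the clauses prove N_φ.

A normal proof of N_φ introduces no quantifier. Hence φ is provable iff N_φ follows propositionally from the ground instances over K. Pad all predicates to a common arity n ≥ 1. Number the atom occurrences of each clause by distinct j ∈ {1,2,3}. For each predicate R and all j ≠ j′, add the trivial clause R(x̄) → R(x̄), with its occurrences numbered j and j′.

*Encoding.* Let G consist of atoms b(j,i,c), for j ≤ 3, i ≤ n and c ∈ K. Let G_j be the part with first index j. For t ∈ Kⁿ put code_j(t) = {b(j,i,tᵢ) : i ≤ n}. Take further atoms d(j,i), an atom f, and atoms r₁, r₂, r₃ for each predicate R. The signature consists of the types b(j,i,c) → d(j,i).

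Fix a clause. Let j and j′ range over its occurrence numbers. Two atoms b(j,i,c) and b(j′,i′,c′), possibly equal, *conflict* if no ground instance has c at argument i of occurrence j and c′ at argument i′ of occurrence j′. The *guards* of the clause are

- ⌈ψ ⊢ d(j,i)⌉, for every argument position (j,i);
- ⌈ψ ⊢ b⌉ → ⌈ψ ⊢ b′⌉ → ⌈· ⊢ f⌉, for every conflicting pair b, b′.

Put Πψ:G. (guards → θ) into Γ, where θ is the clause with each occurrence j of a predicate R replaced by ⌈ψ, G∖G_j ⊢ r_j⌉. Also put ⌈G∖{b} ⊢ b⌉ → ⌈· ⊢ f⌉ into Γ for each b ∈ G. Write

[R(t)]_j = ⌈code_j(t), G∖G_j ⊢ r_j⌉,

and let B = [N_φ]₁.

Call S ⊆ G *good* for a clause if it contains an atom for every position and no conflicting pair. Equivalently, there is a ground instance with argument tuples t_j such that S ∩ G_j = code_j(t_j) for every occurrence j.

*Part b).* For good S the guards are provable. Those of the first kind follow by (LF). In a conflicting pair some member b is missing from S, so ⌈S ⊢ b⌉ gives ⌈G∖{b} ⊢ b⌉ and hence ⌈· ⊢ f⌉.

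The trivial clauses now make the three boxes [R(t)]_j equivalent. So Γ proves every ground clause with R(t) read as [R(t)]₁, and a propositional proof of N_φ becomes a proof of B.

*Part c).* Take a Kripke model of the ground clauses that refutes N_φ. Form the standard model on the same worlds with

Θ_w = Σ ∪ {‖[R(t)]_j‖ : w ⊩ R(t), j ≤ 3}.

These are Horn formulas. At every world, ⌈S ⊢ b⌉ holds iff b ∈ S, the box ⌈S ⊢ d(j,i)⌉ holds iff some b(j,i,c) is in S, and ⌈· ⊢ f⌉ fails. So the guards hold exactly for good S.

No code contains another, so w forces [R(t)]_j iff it forces R(t). Thus Γ holds everywhere, and B fails wherever N_φ does. ∎

Adding refutation lowers the complexity once more. The *intended model* is the standard model with a single world and Θ = Σ.

**Theorem 4.** *A closed type is provable in Core + Ind + Empty if and only if it holds in the intended model. With Σ and the schemas part of the input, this problem is PSPACE-complete.*

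*Proof.* The intended model validates the axioms. Conversely, we show by induction that a true closed type is provable and that a false one implies every type.

For boxes, use (LF) or Empty. A true implication has a true conclusion or a false antecedent, and either yields a proof. A false implication has a provable antecedent and a conclusion that implies everything. A true quantified type follows by Fin, and a false one has a false instance.

Truth can be evaluated recursively in polynomial space. The problem is already PSPACE-hard for boxes [18]. ∎

## 4 Automation with lemma libraries

We return to Core, with a library Γ of closed lemmas and a closed goal. The signature and schemas are part of the input.

### 4.1 Prenex lemmas

Theorem 2 uses a single assumption with one nested block of quantifiers. Without that nesting the problem is decidable.

**Theorem 5.** *Provability is EXPSPACE-complete when the lemmas and the goal are prenex. It is already EXPSPACE-hard for lemmas of order at most 2 with one variable and one common schema.*

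*Proof.* After the initial uses of ΠR, all goals in an F derivation are quantifier-free, so no further variable is introduced. Only exponentially many instances can occur, and the algorithm of Theorem 3 applies. Hardness is Lemma 5. ∎

### 4.2 Horn lemmas

A *Horn lemma* is a closed type θ or Πψ:G. θ with θ Horn. We now assume that the lemmas and the goal are all of this form.

Matching the conclusion of a lemma against the goal does not always find the right context. Let Σ = {d → a, a → b}, and take the lemma Πψ:{a}. ⌈ψ ⊢ b⌉ → ⌈ψ ⊢ c⌉. The goal ⌈d ⊢ c⌉ follows, but only through the instance ψ := a, which does not occur in it. The right choice consists of those schema elements that are *derivable* in the current context.

To make this precise, introduce the variable γ of the goal, if it has one. Let Σ′ be Σ together with the formulas of the goal's antecedents. Put G⁺ = G ∪ {γ} if γ has schema G, and G⁺ = G otherwise.

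We define a judgment S ▷ a, where S is a finite set of formulas. We abbreviate S ∪ {A₁, …, Aₙ} ▷ a by S ▷ A₁ → ⋯ → Aₙ → a.

- (hyp) If A₁ → ⋯ → Aₙ → a is in Σ′ ∪ S and S ▷ Aᵢ for all i, then S ▷ a.
- (lemma) Let ⌈S₁ ⊢ a₁⌉ → ⋯ → ⌈Sₙ ⊢ aₙ⌉ → ⌈S₀ ⊢ a⌉ be a quantifier-free lemma, or the instance of a lemma at some T ⊆ G⁺. If Sᵢ ▷ aᵢ for all i ≥ 1, and S ▷ A for all A ∈ S₀, then S ▷ a.

The judgment is monotone in S.

**Theorem 6 (Principal contexts).**

*a) A goal with conclusion ⌈S ⊢ a⌉ is provable from Γ if and only if S ▷ a.*

*b) If the conclusion of a lemma contains its variable, we may always take T = {A ∈ G⁺ : S ▷ A} in (lemma). If it does not, we may take T = G⁺.*

*Proof.* Let Θ be Σ together with the formulas of all boxes provable from Γ and the goal's antecedents. Induction on derivations shows that S ▷ a implies Θ, S ⊢ᵢ a. In the case (lemma), the boxes ⌈Sᵢ ⊢ aᵢ⌉ are provable by (LF), so the formula of ⌈S₀ ⊢ a⌉ belongs to Θ. Hence S ▷ a implies that the goal is provable.

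For the converse, form a propositional Kripke structure whose worlds are the sets S, ordered by inclusion, where S forces a iff S ▷ a. A simultaneous induction on A, using (hyp), shows two things: S forces every A ∈ Σ′ ∪ S, and if S forces A then S ▷ A.

Let Θ′ be the set of formulas forced at all these worlds. It contains Σ′ and is closed under ⊢ᵢ. Consider the one-world model with theory Θ′, in which D_G consists of the subsets of G⁺ and γ has the value {γ}.

If ⌈S ⊢ a⌉ holds in this model, then S ▷ a, because the world S forces its own members. Suppose that the antecedents of an instance of a lemma hold. Then Sᵢ ▷ aᵢ for all i ≥ 1, so by (lemma) every world forcing S₀ forces a. Thus the conclusion of the instance holds.

The model therefore satisfies Γ and the goal's antecedents, and Lemma 2 completes a). For b), the stated T contains every permitted choice, and the premises Sᵢ ▷ aᵢ are monotone in T. ∎

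A lemma over G thus discards the assumptions outside G. The next theorem measures what this ability costs.

**Theorem 7.** *For Horn lemmas and a Horn goal:*

*a) provability is in EXPTIME;*

*b) for each fixed k, it is PSPACE-complete if the schemas of the library form a chain of at most k elements under inclusion;*

*c) it is EXPTIME-hard with two incomparable schemas, and also with a chain whose length is part of the input.*

Every family of schemas is a chain or contains an incomparable pair, so these cases cover all inclusion orders.

*Proof.* Let N be the input size. Judgments involve only subformulas of the input and γ.

*Part a).* There are exponentially many judgments and rule instances. We compute their closure.

*Part b).* Hardness follows from [18]. For membership, let the schemas be G₁ ⊂ ⋯ ⊂ Gₖ.

Restrict (lemma) by requiring T ⊇ S ∩ G⁺ when the conclusion of the lemma contains its variable, and T = G⁺ otherwise. If S ▷ a, then every S′ ⊇ S has a restricted derivation of a. This follows by induction, enlarging T at each step. The additional premises S′ ▷ A have A ∈ S′ and need only (hyp).

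Take a smallest restricted derivation, so that no judgment repeats on a branch. Call a step from a conclusion to a premise Sᵢ ▷ aᵢ of (lemma) a *jump*. It has rank j if the lemma has schema G_j and its variable occurs both in that antecedent and in the conclusion. Otherwise it has rank 0. Steps that are not jumps never shrink S.

Put M = 2N(N+1). A segment of a branch without jumps has at most M judgments. The target of a jump of rank 0 is determined by a box of the library, so a branch has at most N such jumps.

Now let j ≥ 1, and consider a segment without jumps of rank below j. Along it, S ∩ G_j never shrinks, and so takes at most N+1 values. The target of a jump of rank j is determined by a box of the library, its own intersection with G_j, and whether it contains γ. The segment therefore has at most M jumps of rank j.

By downward induction on the rank, every branch has length at most (M+1)^(k+2). For fixed k this gives alternating polynomial time, which is PSPACE [4].

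*Part c).* We simulate an alternating polynomial-space machine, whose acceptance problem is EXPTIME-complete [4]. Its configurations x are bit strings of a fixed length that include a clock t, with 1 ≤ t < 2^m and initially t = 1. A configuration is accepting, rejecting, existential or universal. The last two kinds have successors x⁰ and x¹ with clock t+1, and do not occur at t = 2^m − 1.

A *register* R_j is a set of atoms b(j,i,v), for bit positions i and v ∈ {0,1}. The code of x in R_j is {b(j,i,xᵢ) : i a position}. At time t the current configuration is in register ρ(t), and O(t) is the set of registers that may be nonempty. We use one of two layouts.

- *Incomparable schemas.* There are two registers, G_j = R_j, ρ(t) = t mod 2 and O(t) = {ρ(t)}.
- *A chain.* There are registers R₀, …, R_(m−1), and G_j is the union of the Rᵢ with i ≥ j. The set O(t) consists of the positions of the 1-bits of t, and ρ(t) is the least of them.

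In both layouts ρ(t+1) ∉ O(t). Moreover, O(t+1) consists of those registers in O(t) ∪ {ρ(t+1)} that lie within G_ρ(t+1).

A polynomial-size circuit computes from x its kind, the bits of x⁰ and x¹, and ρ(t+1) in unary. For each register j, put a copy of this circuit into Σ. It has an atom for each wire and truth value, and a Horn type for each row of each gate's truth table. Its inputs are the atoms of R_j.

Name the relevant output atoms acc_j, ex_j, un_j, next(j,j′) and out(j,c,i,v). The last of these says that bit i of x^c is v. Using fresh atoms p_j, q_j and flags f(j,j′,c), add the following types to Σ, for j ≠ j′ and c ∈ {0,1}:

- f(j,j′,c) → out(j,c,i,v) → b(j′,i,v);
- acc_j → q_j;
- ex_j → next(j,j′) → (f(j,j′,c) → p_j′) → q_j;
- un_j → next(j,j′) → (f(j,j′,0) → p_j′) → (f(j,j′,1) → p_j′) → q_j.

The library consists of the lemmas Πψ:G_j. ⌈ψ ⊢ q_j⌉ → ⌈ψ ⊢ p_j⌉.

Say that S *holds* a configuration x with clock t if S is contained in the registers of O(t) and its part in register j = ρ(t) is the code of x. We claim that then S ▷ q_j iff the machine accepts from x. The proof is by downward induction on t.

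The set S has no flags, so the derivable outputs of the j-th circuit are exactly the correct ones. This settles accepting and rejecting configurations. For the other kinds, the subgoals are S, f(j,j′,c) ▷ p_j′ with j′ = ρ(t+1), for one value or both values of c respectively.

Only the lemma for G_j′ proves p_j′. The register atoms derivable from S and the flag are those of S, together with the code of x^c in the previously empty register j′. The principal context of Theorem 6 is their intersection with G_j′, and it holds x^c. By the induction hypothesis, the subgoal succeeds iff the machine accepts from x^c. This proves the claim.

The goal of the reduction is ⌈S ⊢ q_ρ(1)⌉, where S is the code of the initial configuration in register ρ(1). ∎

## 5 Related work

### 5.1 Proof environments based on HOAS

The calculus F is that of Schwartzentruber and Pientka [16], specialized to simple types. Theorem 1a) is the corresponding case of their soundness, completeness and cut results. We included a proof because the same argument handles F_fin.

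Context quantification also appears in Twelf's meta-logic [15], in the logic of Nadathur and Southern [10], and in calculi with polymorphic contexts [9]. Felty, Momigliano and Pientka [6] discuss promoting lemmas from one schema to another, and Johnson and Nadathur [7] study how to transport theorems between schemas. We know of no earlier classification of the decision problems for context quantifiers, with or without induction.

### 5.2 General proof systems

Undecidability of monadic intuitionistic logic goes back to Kripke [8]. Pistone and Tranchini [13], building on an encoding of Sørensen and Urzyczyn [17], obtain it for →, ∀ and one unary predicate. Theorem 2 follows this tradition of representing relations by implications between monadic atoms. Its model must additionally accommodate concrete contexts and validate Split, Empty and HornInd. Lemma 3 is a standard kind of interpretation; see Nies [11] for stronger results of this type.

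Lemma 5 rests on the theorem of Schubert, Urzyczyn and Zdanowski [14]. The canonical models are in the style of normalization by evaluation [5]. Bonner [2] showed that hypothetical deletion raises the data complexity of hypothetical Datalog from PSPACE to EXPTIME. Theorem 7 exhibits a similar effect when deletion occurs only through schemas, and identifies the inclusion orders that cause it. Baelde, Miller and Snow [1] combine focusing with induction in a general setting, where the choice of invariants must be restricted heuristically.

## 6 Conclusion

Over simply-typed signatures, omitting induction makes Beluga's core harder to decide. A context variable about which nothing is known behaves like an individual of first-order logic. Induction reduces it to one of finitely many sets, and a single change to the focusing calculus captures this completely. Without induction, prenex libraries remain decidable, and one-variable Horn lemmas have principal instances.

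Our upper bounds do not extend to arbitrary dependent signatures, where LF search is itself undecidable. A natural next step is to identify classes of dependent schemas for which a finite right rule or principal contexts still exist.
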